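# Sliced Mutual Information Generalization Bounds from One Scalar Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization error of an algorithm trained on a random subspace can be bounded by the mutual information (MI) between its subspace coefficients and individual training points. Nadjahi et al. (2023) derive this bound from a decoupling lemma, which rests on the Donsker–Varadhan formula. We give a self-contained proof that integrates a rescaled form of $e^u\ge 1+u$ once. It treats both tails together, loses no constant, and needs no convexity or smoothness of the bound on the cumulant-generating function. We also correct a sign in the printed lower bound, and show that our one scalar inequality is a limiting case of the theorem itself. The scalar inequality is classical: the simplification comes from removing steps, not from a new technique.

## 1. Introduction

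A learning algorithm generalizes when its performance on the training data predicts its performance on fresh data. Information-theoretic bounds guarantee this whenever the output reveals little about the training data.

Formally, let $S_n=(Z_1,\dots,Z_n)$ be i.i.d. with law $\mu$ on $\mathrm Z$, and let $\ell:\mathbb R^D\times\mathrm Z\to[0,\infty)$ be a measurable loss. The *population risk* and *empirical risk* of $w$ are
$$\mathcal R(w)=\mathbb E_{Z\sim\mu}[\ell(w,Z)],\qquad \widehat{\mathcal R}_n(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).$$
For a learned hypothesis $W$, Xu & Raginsky (2017) bounded the expected difference of these risks using $\mathsf I(W;S_n)$. Bu et al. (2019) refined the bound using the individual terms $\mathsf I(W;Z_i)$.

**Sliced algorithms.** Following Li et al. (2018), draw a $D\times d$ matrix $\Theta$ with orthonormal columns, independently of $S_n$. An algorithm $\mathcal A'$ receives $(\Theta,S_n)$ and returns possibly random coefficients $W'\in\mathbb R^d$. Its *generalization error* is
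$$\mathrm{gen}_d(\mu,\mathcal A')=\mathbb E\big[\mathcal R(\Theta W')-\widehat{\mathcal R}_n(\Theta W')\big].$$
The main result of Nadjahi et al. (2023), their Theorem 2.2, carries the bound of Bu et al. to this setting. The MI is computed for each fixed $\Theta$. This is the disintegrated MI of Negrea et al. (2019), as Nadjahi et al. (2024) make explicit.

**Young's inequality.** With $0\log0=0$, we have
$$xy\le x\log x-x+e^y\qquad(x\ge0,\ y\in\mathbb R).\tag{Y}$$
For $x>0$, multiply $1+u\le e^u$ by $x$ and put $u=y-\log x$. For $x=0$ it is immediate.

Integrating (Y) is a classical proof of entropy duality (see Ledoux, 2001, Chapter 5), and it underlies the variational bound of Nguyen et al. (2010). Among generalization bounds, the closest arguments are those of Hellström & Durisi (2020), who start from an exponential inequality, and Chu & Raginsky (2023), who start from a relaxed Young inequality.

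**Our contributions.** We prove the theorem directly from (Y), with no intermediate lemma or cited result (Appendix A.1). We obtain its bounded-loss version without Hoeffding's lemma or Pinsker's inequality. Finally, we recover (Y) from the theorem, so the proof uses no tool stronger than its conclusion. Section 3 states the extent and the limits of the simplification.

## 2. Sliced Generalization Bounds

For a fixed value of $\Theta$, which we suppress in the notation, define:

- $P_i$, the conditional law of $(W',Z_i)$;
- $Q=P_{W'|\Theta}\otimes\mu$, which is the product of the marginals of $P_i$ because $Z_i$ is independent of $\Theta$;
- $L(w',z)=\ell(\Theta w',z)$ and $m=\mathbb E_Q[L]$;
- $\mathsf I_i$, the MI between $W'$ and $Z_i$. By definition, $\mathsf I_i=\mathbb E_Q[r_i\log r_i]$ if $P_i$ has a density $r_i$ with respect to $Q$, and $\mathsf I_i=\infty$ otherwise.

As the original statements implicitly do, we assume that $\mathrm{gen}_d(\mu,\mathcal A')$ exists, possibly as $\pm\infty$, and that the expressions averaged over $\Theta$ are measurable.

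We begin with bounded losses.

**Theorem 2.1** (Nadjahi et al., 2023, Theorem 2.1)**.** *Let $C>0$. Suppose that for almost every $\Theta$, we have $L\le C$ almost surely under $Q$. Then*
$$|\mathrm{gen}_d(\mu,\mathcal A')|\le\frac Cn\sum_{i=1}^n\mathbb E_\Theta\left[\sqrt{\mathsf I_i/2}\right].$$

The main theorem replaces boundedness by a condition on the cumulant-generating function $K_\Theta(t)=\log\mathbb E_Q[e^{t(L-m)}]$, whose definition presupposes $m<\infty$.

**Theorem 2.2** (Nadjahi et al., 2023, Theorem 2.2, with the sign corrected)**.** *Fix $s\in\{-1,+1\}$ and $b\in(0,\infty]$. Let $\psi$ be a real-valued function such that, for almost every $\Theta$, $K_\Theta(st)\le\psi(t,\Theta)$ for all $t\in(0,b)$. Then*
$$-s\cdot\mathrm{gen}_d(\mu,\mathcal A')\le\frac1n\sum_{i=1}^n\mathbb E_\Theta\left[\inf_{0<t<b}\frac{\mathsf I_i+\psi(t,\Theta)}{t}\right].\tag{1}$$

### 2.1. Connection to the original statement

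Taking $s=-1$, $\psi=\psi_-$ and $b=-C_-$ gives inequality (3) of Nadjahi et al. (2023). Their $C_-$ must be read as negative, since otherwise the interval $(C_-,0]$ is empty. We omit the endpoint $t=0$, where the quotient is undefined. Their hypotheses that $\psi(\cdot,\Theta)$ is convex and that $\psi(0,\Theta)=\psi'(0,\Theta)=0$ are not needed.

Taking $s=+1$, $\psi=\psi_+$ and $b=C_+$ gives their inequality (4) with a minus sign on its right-hand side. This is the form that follows from their own lemma, and it agrees with Bu et al. (2019, Theorem 2).

Without that sign the inequality is false, even for empirical risk minimization. Take $n=1$, $Z_1$ uniform on $\{0,1\}$, $W'=Z_1$, and $\ell(w,z)=\mathbf 1\{\|w\|\ne z\}$. Then
$$\mathrm{gen}_d(\mu,\mathcal A')=\tfrac12,\qquad \mathsf I_1=\log2,\qquad K_\Theta(t)=\log\cosh(t/2)\le t^2/8.$$
With $\psi_+=t^2/8$, the printed inequality would give $1/2\ge\sqrt{(\log2)/2}\approx0.589$.

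### 2.2. Recovering the scalar inequality

**Proposition 2.3.** *Every instance of (Y) is a limit of rescaled instances of Theorem 2.2 with $n=1$ and binary $W'$ and $Z_1$. These instances also satisfy the original hypotheses on $\psi$.*

Thus any proof of the theorem yields, after a first-order expansion, the only inequality that our proof uses.

## 3. Comparison with Earlier Proofs

| Argument | Inputs | Further steps or restrictions |
|---|---|---|
| Nadjahi et al. (2023) | Donsker–Varadhan formula, cited | Decoupling lemma with two random projections; random selector for the sample index |
| Bu et al. (2019), applied for each $\Theta$ | Donsker–Varadhan formula, cited | Decoupling theorem, with the two tails treated in turn |
| Hellström & Durisi (2020) | Change of measure; Jensen's inequality | Stated for full-sample MI, sub-Gaussian losses and mutually absolutely continuous laws |
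| Chu & Raginsky (2023) | Relaxed Young inequality | Decorrelation lemma; bounds the expected absolute gap, with larger constants and an additive term |
| Appendix A.1 | (Y), proved above | One integration, then averaging |

Our proof involves no supremum over test functions, no tilted measure and no use of Jensen's inequality. It never divides by the density $r_i$, so zeros of $r_i$ need no separate treatment. Such zeros already occur in the example of Section 2.1.

Once cited tools are counted, this is simpler than every published proof of the theorem that we know. The gain is modest, however, because those proofs are already short. One can reach our argument by inserting the classical Young proof of entropy duality into the argument of Bu et al., then deleting the normalization and the intermediate statements. Against that combination, we claim only these deletions and not an essentially different proof.

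## 4. Conclusion

The sliced MI bound is Young's inequality, evaluated at the likelihood ratio and a rescaled, shifted loss, and then integrated. Conversely, binary learning problems recover Young's inequality from the bound. The proof does not use the geometry of $\Theta$, so it applies to any randomization that is independent of the data.

## A. Proofs for Section 2

### A.1. Proof of Theorem 2.2

Put $\Delta_i=\mathbb E_{P_i}[L]-m$. Given $\Theta$, the population risk has mean $m$ and the empirical risk has mean $\frac1n\sum_i\mathbb E_{P_i}[L]$. Hence
$$-\mathrm{gen}_d(\mu,\mathcal A')=\mathbb E_\Theta\Big[\frac1n\sum_{i=1}^n\Delta_i\Big].\tag{2}$$

Fix $\Theta$, $i$ and $t\in(0,b)$, and let $y=st(L-m)-\psi(t,\Theta)$. The hypothesis says that $\mathbb E_Q[e^y]\le1$. If $\mathsf I_i<\infty$, then (Y) gives
$$st\Delta_i-\psi(t,\Theta)=\mathbb E_Q[r_iy]\le\mathbb E_Q[r_i\log r_i-r_i+e^y]\le\mathsf I_i-1+1.$$
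So $s\Delta_i\le(\mathsf I_i+\psi(t,\Theta))/t$, which also holds trivially if $\mathsf I_i=\infty$. Take the infimum over $t$, average over $i$ and $\Theta$, and use (2). ∎

*Remark A.1 (the expectations are well defined).* Since $L\ge0$ and $m<\infty$, the function $r_iy$ is a function of constant sign plus an integrable one. Its integral therefore exists without assuming $\mathbb E_{P_i}[L]<\infty$. The infima in (1) are nonnegative, so their sum commutes with $\mathbb E_\Theta$. Indeed, integrating (Y) under $Q$ at $(r_i,0)$ gives $\mathsf I_i\ge0$, and at $(1,st(L-m))$ gives $K_\Theta(st)\ge0$.

### A.2. Application to bounded loss

*Proof of Theorem 2.1.* We use an inequality found in Delyon (2009):
$$e^{u-u^2/6}\le1+u+u^2/3\qquad(u\in\mathbb R).\tag{3}$$
To verify it, note that the right-hand side is positive. The function $\log(1+u+u^2/3)-u+u^2/6$ vanishes at $0$, and its derivative $u^3/(9+9u+3u^2)$ has the sign of $u$. It is therefore nonnegative.

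Fix $\Theta$ and $i$ with $\mathsf I_i<\infty$. For $t\in\mathbb R$, put $u=t(L-C/2)$. Then $u^2\le t^2C^2/4$ almost surely under $Q$, and hence under $P_i$. Integrating (Y) at $(r_i,\,u-u^2/6)$ and using (3) gives
$$\mathbb E_{P_i}[u-u^2/6]\le\mathsf I_i+\mathbb E_Q[u+u^2/3].$$
Consequently,
$$t\Delta_i\le\mathsf I_i+\Big(\frac16+\frac13\Big)\frac{t^2C^2}{4}=\mathsf I_i+\frac{t^2C^2}{8}.$$
The choice $t=4\Delta_i/C^2$ yields $|\Delta_i|\le C\sqrt{\mathsf I_i/2}$. This also holds when $\mathsf I_i=\infty$, and (2) completes the proof. ∎

This computation is a dual form of Kemperman's (1969) proof of Pinsker's inequality.

### A.3. Proof of Proposition 2.3

Fix $x\ge0$ and $y\in\mathbb R$, and take the nonnegative loss
$$\ell(w,z)=|y|+y\,\mathbf 1\{\|w\|=1,\ z=1\}.$$
For small $\varepsilon>0$, let $(W',Z_1)\in\{0,1\}^2$ be independent of $\Theta$, with law
$$P_1(1,1)=x\varepsilon^2,\qquad P_1(1,0)=P_1(0,1)=\varepsilon-x\varepsilon^2,\qquad P_1(0,0)=1-2\varepsilon+x\varepsilon^2.$$
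Both marginals are Bernoulli$(\varepsilon)$, so the point $(1,1)$ contributes $\varepsilon^2x\log x$ to $\mathsf I_1$.

At each of the other three points, the masses $p$ under $P_1$ and $q$ under $Q$ satisfy $p-q=O(\varepsilon^2)$ and $p/q\to1$ as $\varepsilon\to0$. Hence $p\log(p/q)=p-q+o(\varepsilon^2)$. The three differences $p-q$ sum to $(1-x)\varepsilon^2$, so
$$\mathsf I_1=\varepsilon^2(x\log x-x+1)+o(\varepsilon^2).$$
Since $\|\Theta W'\|=W'$, we also have $-\mathrm{gen}_d(\mu,\mathcal A')=\varepsilon^2(x-1)y$ and
$$K_\Theta(1)=\log\big(1+\varepsilon^2(e^y-1)\big)-\varepsilon^2y=\varepsilon^2(e^y-1-y)+o(\varepsilon^2).$$

Apply Theorem 2.2 with $s=+1$, $b=\infty$ and $\psi(\cdot,\Theta)=K_\Theta$. This function is convex, with $K_\Theta(0)=K_\Theta'(0)=0$. Bounding the infimum by its value at $t=1$ gives $-\mathrm{gen}_d(\mu,\mathcal A')\le\mathsf I_1+K_\Theta(1)$. Divide by $\varepsilon^2$ and let $\varepsilon\to0$ to obtain
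$$(x-1)y\le x\log x-x+e^y-y,$$
which is (Y). ∎
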